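\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}
\usepackage[left=2.80cm,right=2.80cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Uscr}{\mathscr{U}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wh}{\widehat}

\begin{document}

\title[The cure model with a linear hazard]{A short proof of a corrected limit theorem for the cure model with a linear hazard}
\author{Claude}
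\date{Autonomous unpublished manuscript}

\begin{abstract}
Stoltenberg (2020) estimates the mixture cure model with logistic incidence and Aalen's linear hazard by taking the regression functions constant on $K$ intervals. His main theorem, reached through parametric approximations and contiguity, says that the normalised estimator converges weakly to a Gaussian martingale plus a drift when $K$ grows at least as fast as $\sqrt{n}$. We show that this theorem is false as stated, and give a short proof of a corrected version. The proof works under the true distribution throughout. A fixed point argument produces a consistent solution of the estimating equations, and one linearisation gives its Gaussian limit. The drift turns out to be the error of a Riemann sum. The corrections concern the limit law, the nonsingularity assumption, and the choice of solution, and two examples show that each of them is needed.
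\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
In a mixture cure model an unobserved Bernoulli variable $U$ decides whether an individual can experience the event under study. \citet{S20}, henceforth S20, considers the version in which, given covariates $X\in\real^p$ and $Z\in\real^q$, the variable $U$ has mean $\pi(X'\gamma)$, with $\pi(v)=e^v/(1+e^v)$, and the event time has hazard rate $UZ'\beta(t)$. The susceptible individuals thus follow the linear hazard model of \citet{aalen1980}, and the survival function is
\begin{equation}\label{eq:surv}
1-\pi(X'\gamma)\{1-e^{-Z'B(t)}\},\qquad B(t)=\int_0^t\beta(s)\,\dd s,\qquad 0\le t\le\tau .
\end{equation}
The true value $\varphi^\circ=(B^\circ,\gamma^\circ)$ is estimated by solving a set of equations in which $\beta$ is constant on each of $K$ intervals of length $\Delta=\tau/K$. Let $B^\star$ be the integral of the step function that agrees with $\beta^\circ$ at the left endpoints of these intervals. The main result of S20, its Theorem~4.6, asserts that for $\Delta$ of order $n^{-1/2}$ or smaller
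\begin{equation}\label{eq:claim}
\Uscr_n^K=\sqrt n\,(\wh B-B^\star,\wh\gamma-\gamma^\circ)\Rightarrow c+\Uscr ,
\end{equation}
where $\Uscr$ is a certain Gaussian martingale, and $c$ is a function that vanishes if $\sqrt n\Delta\to0$. The argument passes through parametric asymptotics for fixed $K$, the inversion of matrices of growing size, a martingale central limit theorem, a likelihood ratio expansion, and Le Cam's third lemma.

In this paper we prove~\eqref{eq:claim} without any of these steps. We do not prove the theorem exactly as it is printed, because in that form it is false. Three things have to be changed.
\begin{enumerate}
\item \emph{The limit.} The variance given in S20 for $\wh B$ is the one that would apply if $U$ were observed. It comes from equation~(3.14) there, whose remainder is only $o_p(1)$ but is still dropped after multiplication by $\sqrt n$. We obtain a different Gaussian process $\Uscr$, and an elementary formula for $c$.
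\item \emph{Nonsingularity.} Assumption~5 of S20 requires the derivative of the estimating equations to be nonsingular for each $K$. This can hold when $\gamma$ is not even locally identifiable. We require instead that the limiting derivative be one-to-one.
\item \emph{The solution.} S20 defines the estimator as `the solution' of the equations, but there can be several, far apart. We prove that there is one in a fixed neighbourhood of $\varphi^\circ$, and that~\eqref{eq:claim} holds for every solution in that neighbourhood. When the solution is unique, it is therefore covered.
\end{enumerate}
The model and the estimating equations are those of S20, and its censoring scheme and range of $K$ are covered. We can drop its Assumptions~2 and~4, and need one derivative of $\beta^\circ$ rather than two. If one centres at $B^\circ$, then $K/n^{1/4}\to\infty$ suffices on any interval that ends with a positive probability of being at risk.

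The method is a familiar one. Combining Donsker classes with a derivative of the form `invertible plus compact' goes back to \citet{murphy1995}, is formalised in \citet[Theorem~3.3.1]{vdvw1996}, and was used for the Cox cure model by \citet{fang2005} and \citet{lu2008}. Appendix~E.3 of S20 suggests this route, and sketches it for the model with no cured fraction. Finding a root by a fixed point theorem is an idea of \citet{aitchison1958}. What is particular to the present proof is the treatment of the grid, and of a risk set that may run empty at $\tau$. For related additive models, see \citet{martinussen2011}, who treat gamma frailties, and \citet{lima2024}, who prove normality in a cure model with a fixed number of basis functions. We know of no later proof or correction of~\eqref{eq:claim}.

The paper is organised as follows. Section~\ref{sec:model} contains the assumptions and the estimating equations, and Section~\ref{sec:main} the proof. The counterexamples are in Section~\ref{sec:examples}. The textbook results that we rely on are stated in Appendix~\ref{app:tools}, and one boundary case is deferred to Appendix~\ref{app:endpoint}. No result of S20 is used.

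\section{The model and the estimating equations}\label{sec:model}
We observe $n$ independent copies of $(T,\delta,X,Z)$, where $T=T^*\wedge C$ and $\delta=I\{T^*\le C\}$. The event time $T^*$ follows the model above at $\varphi^\circ$, both $X$ and $Z$ contain an intercept, and the censoring time $C\in(0,\tau]$ is independent of $(U,T^*,X,Z)$. Write $N(t)=\delta I\{T\le t\}$, $Y(t)=I\{T\ge t\}$, and $H(t)=\Pr(C\ge t)$.

\begin{assumption}\label{ass:A}
The function $\beta^\circ$ is continuously differentiable on $[0,\tau]$, with $Z'\beta^\circ>0$. The covariates are bounded, and $\E\,XX'$ and $\E\,ZZ'$ are positive definite.
\end{assumption}
\begin{assumption}\label{ass:B}
The function $H$ is continuous on $[0,\tau]$ and positive on $[0,\tau)$.
\end{assumption}

Thus $\tau$ is the end of follow-up. Both the absolutely continuous censoring of S20, which has $H(\tau)=0$, and an atom at $\tau$ are allowed.

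Sample averages are denoted $P_nf$, and $Pf=\E f$. The symbol $\lesssim$ means `at most a constant times', the constant depending only on the true model, and symmetric matrices are compared as quadratic forms. Let $\BB$ be the Banach space of pairs $x=(b,g)$, with $b\colon[0,\tau]\to\real^q$ continuous, $b(0)=0$, and $g\in\real^p$, normed by $\norm{x}=\sup_t|b(t)|+|g|$. Let $\LL$ be the subspace where $b$ is Lipschitz, and let $\norm{x}_{\rm Lip}$ be $|g|$ plus the Lipschitz constant of $b$.

\subsection{The locally constant estimator}
For $\varphi=(B,\gamma)\in\BB$ put $u_\varphi=\delta+(1-\delta)\pi\{X'\gamma-Z'B(T)\}$, and define $\psi_\varphi=(\psi^1_\varphi,\psi^2_\varphi)$ by
\[
\psi^1_\varphi(t)=Z\{N(t)-u_\varphi Z'B(t\wedge T)\},\qquad \psi^2_\varphi=X\{u_\varphi-\pi(X'\gamma)\}.
\]
Let $v_j=j\Delta$ and $W_j=[v_{j-1},v_j)$, where $\Delta=\tau/K\to0$ as $n\to\infty$. A \emph{solution} is a $\varphi$ such that $B$ has a constant slope $\beta_j$ on each $W_j$, and
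\begin{equation}\label{eq:ee}
P_n\psi^1_\varphi(v_j)=0\quad\text{for $j=1,\ldots,K$},\qquad P_n\psi^2_\varphi=0 .
\end{equation}
On taking differences, the first $K$ equations almost surely become
\begin{equation}\label{eq:cell}
G_{n,j}(\varphi)\beta_j=P_n\{Z\delta I_{W_j}(T)\},\qquad\text{where}\quad G_{n,j}(\varphi)=\int_{W_j}P_n\{u_\varphi Y(s)ZZ'\}\,\dd s ,
\end{equation}
so these are equations (3.6)--(3.7) of S20. If $W_j$ contains no event we take $\beta_j=0$, as~\eqref{eq:cell} requires whenever it determines $\beta_j$.

A subscript $\circ$ means evaluation at $\varphi^\circ$. By Bayes' formula $u_\circ=\E(U\mid T,\delta,X,Z)$, and hence
\[
G(s):=\E\{u_\circ Y(s)ZZ'\}=H(s)G_0(s),\qquad G_0(s)=\E\{\pi(X'\gamma^\circ)e^{-Z'B^\circ(s)}ZZ'\}.
\]
The matrix $G_0$ is continuously differentiable and positive definite on $[0,\tau]$, so
\begin{equation}\label{eq:GH}
H(s)I\lesssim G(s)\le\E\{Y(s)ZZ'\}\lesssim H(s)I .
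\end{equation}
Moreover, $\nu(t):=\E\,ZN(t)=\int_0^tG\beta^\circ\,\dd s$. It follows that $P\psi_\circ=0$.

\subsection{The derivative}
The derivative of $u_\varphi$ at $\varphi^\circ$ in the direction $x=(b,g)$ is
\[
\eta_x=(1-\delta)\,\dot\pi\{X'\gamma^\circ-Z'B^\circ(T)\}\,\{X'g-Z'b(T)\},
\]
where $\dot\pi=\pi(1-\pi)$. With $Q=\E\,\dot\pi(X'\gamma^\circ)XX'$, define $D=D_0-J$ on $\LL$ by
\[
D_0x=\Big(\int_0^{\cdot}G\,\dd b,\;Qg\Big),\qquad
Jx=\Big(-\int_0^{\cdot}\E\{\eta_xY(s)ZZ'\}\beta^\circ(s)\,\dd s,\;\E\,\eta_xX\Big).
\]
We will see that $-D$ is the derivative of $\varphi\mapsto P\psi_\varphi$. The part $D_0$ would be there also if $U$ were observed, while $J$ accounts for the weights $u_\varphi$ being estimated. The following takes the place of Assumption~5 of S20.

\begin{assumption}\label{ass:C}
If $x\in\LL$ and $Dx=0$, then $x=0$.
\end{assumption}

\section{Large-sample results}\label{sec:main}
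Assumptions~\ref{ass:A}--\ref{ass:C} are in force in this section. Fix $L<\infty$, and let $\varphi=\varphi^\circ+x$, where $\norm{x}\le1$ and $b$ has total variation at most $L$. As $t$ and $\varphi$ vary,
\begin{equation}\label{eq:donsker}
\text{the entries of $\psi^1_\varphi(t)$, $\psi^2_\varphi$, $u_\varphi Y(t)ZZ'$ and $ZN(t)$ form a Donsker class.}
\end{equation}
This follows from (T1) in Appendix~\ref{app:tools}, since they are smooth functions of $\gamma$, $\delta$, $X$, $Z$, and of functions of $T$ that are uniformly bounded and of uniformly bounded variation. In particular,
\begin{equation}\label{eq:V}
\sqrt nP_n\psi_\circ\Rightarrow V
\end{equation}
in the uniform norm, where $V$ is mean zero Gaussian with the same covariances as $\psi_\circ$. Since $\E|\psi^1_\circ(t)-\psi^1_\circ(s)|^2\lesssim|t-s|$, the limit $V$ lies in $\BB$.

\subsection{Linearising the equations}
The data say little about $b$ where $H$ is small. On $\LL$ we therefore also use the weaker norm
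\[
\norm{x}_*=\sup_{t\le\tau}\Big|\int_0^tH\,\dd b\Big|+|g| .
\]
Integration by parts, against the monotone function $1/H$ and the smooth function $G_0^{-1}$ respectively, gives
\begin{equation}\label{eq:norms}
H(t)|b(t)|+|g|\le2\norm{x}_*,\qquad\text{and}\qquad\norm{x}_*\lesssim\norm{D_0x}.
\end{equation}

\begin{lemma}\label{lem:linear}
For $x\in\LL$ we have $\norm{P\psi_{\varphi^\circ+x}+Dx}\lesssim\norm{x}\,\norm{x}_*$ and $\norm{Jx}_{\rm Lip}\lesssim\norm{x}_*$.
\end{lemma}
\begin{proof}
Let $\varphi=\varphi^\circ+x$ and $m=|g|+\sup_{s\le T}|b(s)|$. By Taylor's formula,
\begin{align*}
\psi^1_\varphi(t)-\psi^1_\circ(t)&=-ZZ'\{u_\circ b(t\wedge T)+\eta_xB^\circ(t\wedge T)\}+O(m^2),\\
\psi^2_\varphi-\psi^2_\circ&=X\{\eta_x-\dot\pi(X'\gamma^\circ)X'g\}+O(m^2),
\end{align*}
and the linear terms have expectation $-Dx$. Now $m\le\norm{x}$, and $m\le2\norm{x}_*/H(C)$ by~\eqref{eq:norms}. Because $\Pr\{H(C)\le z\}\le z$ for all $z>0$,
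\[
\E\,m^2=\int_0^{\norm{x}}2z\Pr(m>z)\,\dd z\le4\norm{x}\,\norm{x}_* ,
\]
which proves the first claim.

A censored individual has $T=C$. Conditioning on $C$ therefore shows that each entry of $\E\{\eta_xY(s)ZZ'\}$ and of $\E\{\eta_xY(s)X\}$ equals $O(|g|)+\E[k(C)'b(C)I\{C\ge s\}]$, for a continuously differentiable $k$ that depends on neither $x$ nor $s$. The last expectation is $k(s)'\mu(s)+\int_s^\tau\dot k(t)'\mu(t)\,\dd t$, where
\[
\mu(s)=\E[b(C)I\{C\ge s\}]=H(s)b(s)+\int_s^\tau H\,\dd b .
\]
By~\eqref{eq:norms}, $|\mu(s)|\le4\norm{x}_*$, and the second claim follows.
\end{proof}

Let $A=D_0^{-1}J$, that is, for $x\in\BB$,
\[
Ax=\Big(-\int_0^{\cdot}G(s)^{-1}\E\{\eta_xY(s)ZZ'\}\beta^\circ(s)\,\dd s,\;Q^{-1}\E\,\eta_xX\Big).
\]
From~\eqref{eq:GH} we get $\norm{Ax}_{\rm Lip}\lesssim\norm{x}$, so $A$ is compact by the Arzel\`a--Ascoli theorem.

\begin{lemma}\label{lem:inverse}
The operator $I-A$ has a bounded inverse on $\BB$. The set $D\LL$ is dense in $\BB$, and $\norm{x}_*\lesssim\norm{Dx}$ for $x\in\LL$.
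\end{lemma}
\begin{proof}
If $x=Ax$, then $x\in\LL$ and $Dx=D_0(I-A)x=0$, so $x=0$. The first claim is then the Fredholm alternative (T2). As $A$ maps $\BB$ into $\LL$, it follows that $(I-A)\LL=\LL$, and so $D\LL=D_0\LL$. This set is dense, since it contains every element of $\LL$ whose first component is constant near $\tau$.

By Lemma~\ref{lem:linear} and~\eqref{eq:norms}, $\norm{Jx}_{\rm Lip}\lesssim\norm{D_0x}$. Hence $D_0x\mapsto Jx$ extends to a compact operator $\widetilde A$ on $\BB$, and $D=(I-\widetilde A)D_0$. The range of $I-\widetilde A$ is dense, so (T2) shows that this operator too has a bounded inverse. Thus $\norm{x}_*\lesssim\norm{D_0x}\lesssim\norm{Dx}$.
\end{proof}

By this lemma and~\eqref{eq:norms}, $D^{-1}$ extends uniquely to a bounded linear map from $\BB$ to $C[0,t_0]^q\times\real^p$ whenever $H(t_0)>0$. These extensions agree for different $t_0$, and our limit will be the mean zero Gaussian process
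\begin{equation}\label{eq:U}
\Uscr=D^{-1}V=(D_0-J)^{-1}V .
\end{equation}

\subsection{Finding a solution}
We first check that~\eqref{eq:cell} can be solved for $\beta_j$, even where few individuals are left. Put
\[
h_j=\frac1\Delta\int_{W_j}H\,\dd s,\qquad\lambda_j=\frac{P_n\{\delta I_{W_j}(T)\}}{\Delta h_j},\qquad\Lambda_n(t)=\int_t^\tau\sum_{j=1}^K\lambda_jI_{W_j}(s)\,\dd s .
\]
Since $\Pr(\delta=1,T\in W_j)\lesssim\Delta h_j$, we have $\E\,\lambda_j\lesssim1$ and $\E\,\Lambda_n(t)\lesssim\tau-t$. Let $\beta_j(\varphi)=G_{n,j}(\varphi)^{-1}P_n\{Z\delta I_{W_j}(T)\}$ if $W_j$ contains an event, and $\beta_j(\varphi)=0$ otherwise.

\begin{lemma}\label{lem:design}
On an event $\Omega_n$ whose probability tends to one, $\beta_j(\varphi)$ is well defined and $|\beta_j(\varphi)|\lesssim\lambda_j$, for all $j$ and all $\varphi$ with $\norm{\varphi-\varphi^\circ}\le1$.
\end{lemma}
\begin{proof}
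The matrices $\xi_{ij}=\Delta^{-1}\int_{W_j}Y_i(s)\,\dd s\,Z_iZ_i'$ have bounded entries with variance $\lesssim h_j$, and $\E\,\xi_{ij}\ge ah_jI$ for a constant $a>0$. By Bernstein's inequality (T3), applied to each entry, the inequality $\sum_{i\ne k}\xi_{ij}\ge\frac12(n-1)ah_jI$ fails with probability $\lesssim\exp(-a_1nh_j)$, for another constant $a_1>0$. Let $\Omega_n$ be the event that it holds for every $(k,j)$ such that individual $k$ has an event in $W_j$. By independence,
\[
\Pr(\Omega_n^c)\lesssim\sum_{j=1}^K\Delta\,nh_j\exp(-a_1nh_j).
\]
The right hand side is the integral of a uniformly bounded step function that tends to zero at each $s<\tau$, so it tends to zero. The weights $u_\varphi$ are bounded away from zero, so on $\Omega_n$ we have $G_{n,j}(\varphi)\gtrsim\Delta h_jI$ whenever $W_j$ contains an event.
\end{proof}

\begin{prop}\label{prop:exist}
There is a $\rho>0$ such that, with probability tending to one, there is a solution $\wh\varphi$ with $\norm{\wh\varphi-\varphi^\circ}\le\rho$. For any choice of such solutions, $\norm{\wh\varphi-\varphi^\circ}\to_p0$, and the total variation of $\wh B$ is $O_p(1)$.
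\end{prop}
\begin{proof}
We work on $\Omega_n$, with $\varphi=\varphi^\circ+x$ and $\norm{x}\le1$. The solutions are then the fixed points of
\[
F_n(\varphi)=\Big(\int_0^{\cdot}\sum_{j=1}^K\beta_j(\varphi)I_{W_j}(s)\,\dd s,\;\gamma+Q^{-1}P_n\psi^2_\varphi\Big).
\]
With $G_\varphi(s)=\E\{u_\varphi Y(s)ZZ'\}$, the population version of this map is
\[
F(\varphi)=\Big(\int_0^{\cdot}G_\varphi^{-1}\,\dd\nu,\;\gamma+Q^{-1}P\psi^2_\varphi\Big).
\]
Here $G_\varphi\gtrsim HI$ and $G_\varphi=G+\E(\eta_xYZZ')+O(H\norm{x}^2)$. Expanding the inverse gives
\begin{equation}\label{eq:F}
F(\varphi^\circ+x)=\varphi^\circ+Ax+O(\norm{x}^2).
\end{equation}

Let $\eps_n$ be the supremum of $\norm{F_n(\varphi)-F(\varphi)}$ over the $\varphi$ in~\eqref{eq:donsker}. We claim that $\eps_n\to_p0$ for each $L$. For the second component this is immediate from~\eqref{eq:donsker}. For the first, let $\bar G_\varphi$ equal $G_{n,j}(\varphi)/\Delta$ on $W_j$, and let $\nu_n$ interpolate $P_nZN(\cdot)$ linearly between the grid points. On $[0,t_1]$, with $t_1<\tau$, the difference is
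\[
\int_0^t(\bar G_\varphi^{-1}-G_\varphi^{-1})\,\dd\nu_n+\int_0^tG_\varphi^{-1}\,\dd(\nu_n-\nu).
\]
Since $|G_\varphi(s)-G_\varphi(t)|\lesssim\Pr(s\le T<t)$ for $s<t$, the $G_\varphi$ are equicontinuous and of uniformly bounded variation. So~\eqref{eq:donsker} gives $\bar G_\varphi-G_\varphi\to_p0$ and $\nu_n\to_p\nu$, uniformly. The first integral tends to zero uniformly because the variation of $\nu_n$ is bounded, and the second does so after an integration by parts. On $[t_1,\tau]$, Lemma~\ref{lem:design} shows that both $F_n(\varphi)$ and $F(\varphi)$ vary by $\lesssim\Lambda_n(t_1)+\tau-t_1$, which has mean $\lesssim\tau-t_1$. Letting $t_1\uparrow\tau$ proves the claim.

Now $\varphi^\circ+x$ is a fixed point of $F_n$ if and only if $x$ is a fixed point of
\[
\Phi_n(x)=(I-A)^{-1}\{F_n(\varphi^\circ+x)-\varphi^\circ-Ax\}.
\]
If $b$ has variation at most $L$, then~\eqref{eq:F} gives $\norm{\Phi_n(x)}\le M(\norm{x}^2+\eps_n)$, where the constant $M\ge1$ does not depend on $L$. Take $\rho=1/(2M)$, and let $\KK_L$ be the closed convex set of such $x$ with $\norm{x}\le\rho$. On $\KK_L$,
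\begin{equation}\label{eq:half}
\norm{\Phi_n(x)}\le\tfrac12\norm{x}+M\eps_n .
\end{equation}
When $M\eps_n\le\rho/2$ this is at most $\rho$. The identity $\Phi_n(x)=F_n(\varphi^\circ+x)-\varphi^\circ+A\{\Phi_n(x)-x\}$ then shows that the variation of $\Phi_n(x)$ is $\lesssim1+\Lambda_n(0)$. Thus $\Phi_n$ maps $\KK_L$ into itself with probability at least $1-O(1/L)-o(1)$. It is continuous, and its image is relatively compact, because $A$ is compact and $F_n$ has a bounded finite-dimensional range. Schauder's theorem (T4) gives a fixed point, and since $L$ is arbitrary, existence follows.

Finally, by Lemma~\ref{lem:design}, every solution with $\norm{x}\le\rho$ has variation $\lesssim\Lambda_n(0)$. Hence all these $x$ lie in $\KK_L$ with probability at least $1-O(1/L)-o(1)$, and then $\norm{x}\le2M\eps_n$ by~\eqref{eq:half}.
\end{proof}

\subsection{The limiting distribution}
We can now state the corrected version of Theorem~4.6 of S20.

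\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:A}--\ref{ass:C} hold, let $\wh\varphi$ be any solution as in Proposition~\ref{prop:exist}, and let $\Uscr$ be given by~\eqref{eq:U}. Let $t_0\le\tau$, and suppose that either
\begin{enumerate}
\item[(a)] $H(t_0)>0$ and $\sqrt n\Delta^2\to0$, or
\item[(b)] $\int_0^{t_0}\dd s/H(s)<\infty$ and $\sqrt n\Delta=O(1)$.
\end{enumerate}
Then $\sqrt n(\wh\varphi-\varphi^\circ)\Rightarrow\Uscr$ in $C[0,t_0]^q\times\real^p$. If moreover $\sqrt n\Delta\to\kappa<\infty$, then in the same space
\[
\Uscr_n^K\Rightarrow c+\Uscr,\qquad\text{where}\quad c_t=\big(\tfrac12\kappa\{\beta^\circ(t)-\beta^\circ(0)\},\,0\big).
\]
In particular, $c\equiv0$ if $\sqrt n\Delta\to0$.
\end{theorem}
\begin{proof}
Assume (a). Write $\wh x=(\wh b,\wh g)=\wh\varphi-\varphi^\circ$, which lies in $\LL$, and $e_n=n^{-1/2}+\norm{\wh x}_*$. We have $\norm{\psi_{\wh\varphi}-\psi_\circ}\lesssim\norm{\wh x}$ for every value of the observation. Proposition~\ref{prop:exist} and~\eqref{eq:donsker} therefore give $(P_n-P)(\psi_{\wh\varphi}-\psi_\circ)=o_p(n^{-1/2})$, and with Lemma~\ref{lem:linear},
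\[
P_n\psi_{\wh\varphi}=P_n\psi_\circ-D\wh x+o_p(e_n),
\]
uniformly in $t$. By~\eqref{eq:ee}, the relation
\begin{equation}\label{eq:key}
D_0\wh x=P_n\psi_\circ+J\wh x+o_p(e_n)
\end{equation}
thus holds in the second component, and in the first uniformly over the grid points.

We extend it to all $t$. Uniformly in $j$, the terms $P_n\psi_\circ$ and $J\wh x$ oscillate by $o_p(e_n)$ over $[v_{j-1},v_j]$, by~\eqref{eq:V} and Lemma~\ref{lem:linear}. So~\eqref{eq:key} gives $\max_j|\int_{W_j}G\,\dd\wh b|=o_p(e_n)$. On $W_j$ the derivative of $\wh b$ is $a_j+O(\Delta)$, with $a_j=\wh\beta_j-\beta^\circ(v_{j-1})$. By~\eqref{eq:GH}, for $t\in W_j$,
\[
\Big|\int_{v_{j-1}}^tG\,\dd\wh b\Big|\lesssim\Delta h_j|a_j|+\Delta^2\lesssim\Big|\int_{W_j}G\,\dd\wh b\Big|+\Delta^2=o_p(e_n).
\]
Hence~\eqref{eq:key} holds uniformly on $[0,\tau]$, that is, $D\wh x=P_n\psi_\circ+o_p(e_n)$. Lemma~\ref{lem:inverse} now gives $\norm{\wh x}_*\le O_p(n^{-1/2})+o_p(\norm{\wh x}_*)$, so that $e_n=O_p(n^{-1/2})$ and
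\[
D(\sqrt n\,\wh x)=\sqrt nP_n\psi_\circ+o_p(1)\Rightarrow V .
\]
Applying the continuous map $D^{-1}$ proves the first claim. Case (b) is contained in case (a) unless $t_0=\tau$ and $H(\tau)=0$, and the tail estimate needed then is given in Appendix~\ref{app:endpoint}.

For the second claim, the uniform continuity of $\dot\beta^\circ$ gives
\[
\int_{W_j}\{\beta^\circ(s)-\beta^\circ(v_{j-1})\}\,\dd s=\tfrac12\Delta\{\beta^\circ(v_j)-\beta^\circ(v_{j-1})\}+o(\Delta^2),
\]
uniformly in $j$. Summing, $B^\circ(t)-B^\star(t)=\frac12\Delta\{\beta^\circ(t)-\beta^\circ(0)\}+o(\Delta)$, uniformly in $t$.
\end{proof}

\section{Two examples}\label{sec:examples}
This section, which is not needed for the proof, shows that the changes listed in the introduction cannot be avoided. We take $Z=1$, and keep Assumptions~\ref{ass:A}--\ref{ass:B}. The limiting variance that Lemma~4.1 and Theorem~4.6 of S20 assign to $\sqrt n\wh B(t)$ is then\footnote{We read $y(s;X,Z)$ in S20 as $\E\{Y(s)\mid X,Z\}$, which is its definition. The formula displayed for it there leaves out the censoring of the cured. Using that formula only makes the claimed variance smaller.}
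\[
\sigma_t^2=\int_0^t\frac{\beta^\circ(s)}{G(s)}\,\dd s .
\]

\begin{prop}\label{prop:q1}
Let $Z=1$.
\begin{enumerate}
\item[(i)] Assumption~5 of S20 holds.
\item[(ii)] Assumption~\ref{ass:C} holds unless $\exp(X'\gamma^\circ)$ is almost surely a linear function of $X$.
\item[(iii)] Under Assumption~\ref{ass:C}, the first component of $\Uscr$ has variance strictly larger than $\sigma_t^2$ at every $t\in(0,\tau)$.
\end{enumerate}
\end{prop}
\begin{proof}
For $x\in\LL$, the score of the path $\varphi^\circ+\eps x$ at $\eps=0$ is
\[
S_x=\delta\frac{\dot b(T)}{\beta^\circ(T)}-u_\circ b(T)+X'g\{u_\circ-\pi(X'\gamma^\circ)\}=\int_0^\tau\frac{\dot b}{\beta^\circ}\,\dd\psi^1_\circ+g'\psi^2_\circ .
\]
Differentiating the identity $\E_\varphi\psi_\varphi=0$ along the path gives $Dx=\E\,\psi_\circ S_x$. So $Dx=0$ implies $\E\,S_x^2=0$. Suppose that $S_x=0$ almost surely. On $\{\delta=1\}$ this reads $X'g\{1-\pi(X'\gamma^\circ)\}=b(T)-\dot b(T)/\beta^\circ(T)$. Given $\delta=1$, the time $T$ is independent of $X$ and has a positive density on $(0,\tau)$. Both sides therefore equal a constant $a$, and
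\[
X'g=a\{1+\exp(X'\gamma^\circ)\},\qquad b=a\{1-\exp(B^\circ)\}.
\]
Under the condition in (ii) the first equation forces $a=0$, and hence $x=0$.

The matrix in Assumption~5 is the derivative of the expected estimating equations at $(B^\star,\gamma^\circ)$. For $Z=1$ it is, up to sign and a positive diagonal factor, the Fisher information of the locally constant model. By the same calculation, a null vector has $b=a\{1-\exp(B^\star)\}$. This is piecewise linear only if $a=0$, which proves (i).

For (iii), let $\ell(f)$ be the first component of $D^{-1}f$ at $t$. This bounded linear functional on $\BB$ is given by a finite signed measure and a vector, so it can be applied to $\psi_\circ$. By Fubini's theorem, $\E\,\ell(V)^2=\E\,\ell(\psi_\circ)^2$ and $\E\,\ell(\psi_\circ)S_x=\ell(Dx)=b(t)$. Choose $g=0$ and $\dot b=I_{[0,t]}\beta^\circ/G$, so that $b(t)=\sigma_t^2$. Then $S_x$ is the conditional expectation, given $(T,\delta,X)$, of the martingale integral $\int_0^tG^{-1}(\dd N-UY\beta^\circ\,\dd s)$, whose variance is $\sigma_t^2$. The two differ by $(U-u_\circ)b(T)$, which is not almost surely zero, so $\E\,S_x^2<\sigma_t^2$. The Cauchy--Schwarz inequality gives $\E\,\ell(V)^2\ge\sigma_t^4/\E\,S_x^2>\sigma_t^2$.
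\end{proof}

Part (iii) is the Cram\'er--Rao bound combined with the missing information principle, for which see \citet{louis1982}. It also explains the condition on $t_0$ in Theorem~\ref{thm:main}. If $\int_0^\tau\dd s/H(s)=\infty$, then $\sigma_t^2\to\infty$ as $t\uparrow\tau$, and there is no limit on the closed interval.

In both examples $\tau=1/2$, $\beta^\circ\equiv1$, and $C$ has any absolutely continuous distribution that satisfies Assumption~\ref{ass:B}. By~\eqref{eq:surv}, the distribution of the data does not change under the rescaling
\begin{equation}\label{eq:rescale}
\pi(X'\gamma^\circ)\mapsto\alpha\,\pi(X'\gamma^\circ),\qquad1-e^{-B^\circ}\mapsto(1-e^{-B^\circ})/\alpha,\qquad\tfrac12\le\alpha\le1 .
\end{equation}
This is a well-known obstacle to identifiability \citep{li2001,hanin2014}. Since $1-e^{-1/2}<1/2$, the new hazard is smooth and positive on $[0,\tau]$. The result thus belongs to the model whenever $\alpha\pi(X'\gamma^\circ)$ is again logistic in $X$. In both examples Assumptions~1--5 of S20 hold at all the parameter values considered, provided the set $\Theta_\gamma$ there is large enough.\footnote{The $p\times p$ matrix that S20 inverts to define $\dot\Psi^{11}$ is also nonsingular. Its quadratic form at $g$ is an integral over $s$ of weighted variances of $X'g/[1+\exp\{X'\gamma^\circ-B^\circ(s)\}]$. If $g\ne0$ and $X'\gamma^\circ$ is not constant, this variable is constant for at most one $s$.}

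\begin{example}\label{ex:one}
Let $X=(1,X_1)'$, with $X_1$ Bernoulli$(1/2)$, and $\gamma^\circ=(0,1)'$. Every function of $X_1$ is linear in $X$, so~\eqref{eq:rescale} yields a curve of parameter values, with different $\gamma$, that share one distribution for the data. No estimator of $\gamma$ is consistent at all of them, and Theorem~4.6 of S20 is false. Nor can Proposition~\ref{prop:exist} hold at all of them, as the solutions near $\varphi^\circ$ would then have several limits. So Assumption~\ref{ass:C} cannot be dropped, or replaced by Assumption~5 of S20.
\end{example}

\begin{example}\label{ex:two}
Let $X=(1,\log(1+e^R),\log(1+e^{-R}))'$, with $R$ uniform on $[-1,1]$, and let $\gamma^\circ=(\log2,-1,1)'$ and $\widetilde\gamma=(0,-1,0)'$. Then
\[
\pi(X'\gamma^\circ)=\frac{2}{2+e^R}=2\pi(X'\widetilde\gamma),
\]
so $\alpha=1/2$ gives a second parameter value $\widetilde\varphi$ with the same distribution for the data. The odds at the two values are $2e^{-R}$ and $1/(1+e^R)$, and neither is linear in $X$. Indeed, such an identity would extend analytically to all real $R$, where a nonconstant linear function of $X$ is unbounded but grows at most linearly. By Proposition~\ref{prop:q1}(ii), Theorem~\ref{thm:main} applies at both $\varphi^\circ$ and $\widetilde\varphi$. The equations therefore have a solution near each of them, and one must say which is meant. For the solution near $\varphi^\circ$, the limiting variance exceeds the one stated in S20, by Proposition~\ref{prop:q1}(iii).
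\end{example}

\section{Concluding remarks}
The proof is short because of the form~\eqref{eq:ee} of the estimating equations. They ask a single process $P_n\psi_\varphi$, which does not involve $K$, to vanish on the grid. The central limit theorem and the derivative are then the same for every $K$, and the grid enters the limit argument only through an error of order $\Delta^2$. When $H(\tau)>0$ the proof is shorter still. The norms $\norm{\cdot}$ and $\norm{\cdot}_*$ are then equivalent, Lemma~\ref{lem:design} follows from the Glivenko--Cantelli theorem, and Appendix~\ref{app:endpoint} is not needed.

Two questions are left open. We have given a checkable criterion for Assumption~\ref{ass:C} only when $Z=1$, and we have not studied which solution the EM algorithm of S20 finds when there are several.

\appendix
\section{Four textbook results}\label{app:tools}
Convergence is understood in the sense of \citet{vdvw1996}, so the chosen solution need not be measurable. It may be defined arbitrarily on the event where no solution exists.

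\smallskip\noindent
(T1) A uniformly bounded class of functions on the line with uniformly bounded variation is Donsker for every distribution, and so is a bounded subset of a finite-dimensional space of bounded measurable functions \citep[Examples~19.11 and~19.7]{vdv1998}. Applying a fixed Lipschitz function to finitely many uniformly bounded Donsker classes gives a Donsker class \citep[Theorem~2.10.6]{vdvw1996}. Over a Donsker class, $\sqrt n(P_n-P)f$ converges weakly in the uniform norm to a tight Gaussian process whose paths are $L_2(P)$-continuous. Also, $\sqrt n(P_n-P)(f_1-f_2)\to_p0$ uniformly over pairs with $P(f_1-f_2)^2\le z_n$, for any $z_n\to0$.

\smallskip\noindent
(T2) If $A$ is a compact operator on a Banach space, then $I-A$ has closed range, and it is one-to-one if and only if it is onto \citep[Theorem~6.6]{brezis2011}. In that case its inverse is bounded.

\smallskip\noindent
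(T3) If $\xi_1,\ldots,\xi_m$ are independent with mean zero, $|\xi_i|\le M$ and $\E\,\xi_i^2\le v$, then $\Pr(|\sum_i\xi_i|>mz)\le2\exp\{-mz^2/(2v+2Mz/3)\}$ for $z>0$ \citep[Lemma~2.2.9]{vdvw1996}.

\smallskip\noindent
(T4) A continuous map of a nonempty closed convex subset of a Banach space into itself has a fixed point if its image is relatively compact \citep[Corollary~11.2]{gt2001}.

\section{The right endpoint}\label{app:endpoint}
We complete case (b) of Theorem~\ref{thm:main}, with $t_0=\tau$. Fix $t_1<\tau$, let $v$ be the last grid point not exceeding $t_1$, and put $\omega=\int_v^\tau\dd s/H(s)$. Sums below run over the $W_j$ contained in $[v,\tau]$. Jensen's inequality gives $\sum\Delta/h_j\le\omega$. With $G_j=\int_{W_j}G\,\dd s$, equation~\eqref{eq:cell} can be written
\[
\wh\beta_j=G_j^{-1}\int_{W_j}G\beta^\circ\,\dd s+G_j^{-1}(P_n-P)\{Z\delta I_{W_j}(T)\}-G_j^{-1}\{G_{n,j}(\wh\varphi)-G_j\}\wh\beta_j .
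\]
We regard the three terms as step functions, and integrate them from $v$ to $t$.

By~\eqref{eq:GH}, the first term is $\beta^\circ(s)+O(\Delta)$ for $s\in W_j$.

The integral of the second is the linear interpolant of $t\mapsto(P_n-P)fI\{T<t\}$, where $f=\sum\Delta G_j^{-1}Z\delta I_{W_j}(T)$ has $\E|f|^2\lesssim\sum\Delta/h_j\le\omega$. Write its supremum as $n^{-1/2}R_1$. Introduce independent random signs, which costs a factor of at most four in the second moment \citep[Lemma~2.3.1]{vdvw1996}, order the observations by $T_i$, and apply Doob's inequality given the data. This shows that $\E\,R_1^2\lesssim\omega$.

For the third term, \eqref{eq:donsker} and Proposition~\ref{prop:exist} give $|G_{n,j}(\wh\varphi)-G_j|\lesssim\Delta\{O_p(n^{-1/2})+\norm{\wh x}\}$, uniformly in $j$. Also $|G_j^{-1}|\,|\wh\beta_j|\lesssim\lambda_j/(\Delta h_j)$ on $\Omega_n$, and $R_2=\sum\Delta\lambda_j/h_j$ has mean $\lesssim\omega$.

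Together these bounds give, on $\Omega_n$,
\[
\sqrt n\sup_{t\ge v}|\wh b(t)-\wh b(v)|\lesssim\sqrt n\Delta\,\omega+R_1+\{O_p(1)+\sqrt n\norm{\wh x}\}R_2 ,
\]
where the $O_p(1)$ does not depend on $t_1$. By case (a), $\sqrt n\norm{\wh x}$ exceeds the left hand side by at most $O_p(1)$. Taking $t_1$ close to $\tau$ makes $R_2$ as small as we like with probability as close to one as we like, and it follows that $\sqrt n\norm{\wh x}=O_p(1)$. The left hand side then tends to zero in probability when first $n\to\infty$ and then $t_1\uparrow\tau$. Combined with the convergence on each $[0,t_1]$, this makes $\sqrt n\,\wh x$ asymptotically tight in $\BB$, and every limit point has the law of $\Uscr$ on $[0,\tau)$. Hence $\Uscr$ extends continuously to $\tau$, and $\sqrt n\,\wh x\Rightarrow\Uscr$ in $\BB$. \qed

\end{document}
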